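# HOW FEW BLOCKS CAN AN OPTIMAL DESIGN HAVE UNDER A RANDOM LINEAR TREND?

Claude

*Autonomous unpublished manuscript*

Majumdar and Stufken used semibalanced arrays to obtain maximin universally optimal designs for ordered units with random block effects and random linear trends. We ask how small such designs can be. We consider $v$ treatments in blocks of size $k$, where $v>k\ge4$, and the range of variance parameters in which no treatment should be repeated within a block. A design that is optimal throughout this range must be a balanced incomplete block design, and we show that its concurrence is at least 3, 4 or 6, according to the residue of $k$ modulo 24. A semibalanced array has concurrence at least $k(k-1)/2$. For all sufficiently large $k$, and all $v$ sufficiently large in terms of $k$, we determine exactly the numbers of blocks for which a design optimal throughout the range exists. The lower bound is then attained whenever $v\equiv1\pmod{k(k-1)}$. The threshold for $k$ is not explicit.

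**1. Introduction.** An optimal design can only be used if the experiment is large enough to accommodate it. This becomes a serious constraint when the units in a block are ordered in time or space. The design must then balance the positions of the treatments as well as their meetings in blocks, and the standard way of doing so takes many blocks.

If all blocks share one linear trend, the extra balance costs little. Bradley and Yeh [3] introduced trend-free block designs for this situation. Chai and Majumdar [4] proved that a balanced incomplete block (BIB) design with replication $r$ and block size $k$ can be reordered to be trend-free whenever $r(k+1)$ is even. It can therefore be enough for each pair of treatments to meet once.

Trends that differ between blocks were studied by Jacroux, Majumdar and Shah [9, 10] and by Majumdar and Martin [11]. Majumdar and Stufken [12] treated the mixed model, in which block effects and slopes are random. The main source of optimal incomplete block designs in this work is the semibalanced array, in which each pair of treatments meets at least $k(k-1)/2$ times. We know of no earlier result that determines how much of this growth with $k$ is needed.

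We show that the growth is not needed, although a single meeting is no longer enough. Our results concern designs that are optimal simultaneously for all variance parameters at which the slopes are random and blocks without repeated treatments are strictly best. For $v>k\ge4$, each pair must then meet at least 3, 4 or 6 times, depending on $k$ modulo 24. When $k$ is large and $v$ is large in terms of $k$, our necessary conditions are also sufficient, so all possible numbers of blocks are determined. The parameter range in which treatments should be repeated within blocks is not considered.

The central question is whether the products of two centered positions can be arranged in small groups with a constant sum. This is *complete mixability* in the sense of Wang and Wang [15]. Results for unimodal laws, such as that of Rüschendorf and Uckelmann [13], do not apply, because by Erdős's multiplication table theorem the products occupy a vanishing proportion of their range (see Ford [6]). We answer the question by the circle method. To pass from groups to designs, we adapt the method of Wilson [16–18], of which Bowditch and Dukes [2] give an account. A related problem, in which negative multiplicities are allowed, was studied by del Valle and Dukes [5].

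Section 2 turns optimality into a combinatorial condition. The lower bound and the existence theorem are in Section 3, and small blocks are discussed in Section 4. The longer proofs are collected in Section 5.

**2. Setup and basic results.** Let $v>k\ge4$. A design $d$ assigns one of $v$ treatments, $d(p,j)$, to unit $p\in\{1,\dots,k\}$ of block $j\in\{1,\dots,b\}$. The model of [12] is

$$y_{pj}=\mu+\tau_{d(p,j)}+\beta_j+(\theta_0+\theta_j)\phi(p)+\delta_{pj},$$

where $\phi$ is the linear orthonormal polynomial and $\beta_j,\theta_j,\delta_{pj}$ are random. Blocks are uncorrelated, and the covariance matrix within a block is bounded above by $\sigma_{0\varepsilon}^2I+\sigma_{0\beta}^2\mathbf{11}'+\sigma_{0\theta}^2\phi\phi'$. Put

$$\lambda_0=\frac{\sigma_{0\beta}^2}{\sigma_{0\varepsilon}^2+k\sigma_{0\beta}^2},\qquad \lambda_1=\frac{\sigma_{0\theta}^2}{\sigma_{0\varepsilon}^2+\sigma_{0\theta}^2}.$$

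It is convenient to rescale $\phi$ to integers. Let $\eta=1$ for odd $k$ and $\eta=2$ for even $k$. The *score* of unit $p$ is $x_p=\eta(p-(k+1)/2)$. Write $S$ for the set of scores, $K=\eta(k-1)/2$ for the largest score, and $s=\sum x_p^2$. Thus $S$ consists of all integers in $[-K,K]$ if $k$ is odd, and of the odd ones if $k$ is even.

Let $N$ be the treatment–block incidence matrix, $\mathbf r=N\mathbf 1$ and $R=\operatorname{diag}(\mathbf r)$. Let $H$ be the $v\times b$ matrix whose $(i,j)$ entry is the total score of treatment $i$ in block $j$, and put $\mathbf g=H\mathbf 1/\sqrt{bs}$. The minimal information matrix $C_d^L$ of [12, Theorem 2.2] is given by

$$\sigma_{0\varepsilon}^2C_d^L=R-\lambda_0NN'-\frac{\lambda_1}{s}HH'-\frac{1-k\lambda_0}{bk}\mathbf{rr}'-(1-\lambda_1)\mathbf{gg}'.\tag{2.1}$$

As in [12], $d$ is *maximin universally optimal* if $C_d^L$ is completely symmetric (c.s.) and has the largest trace among designs with the same $v,b,k$. We work in the region

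$$\Theta=\{(\lambda_0,\lambda_1):0<\lambda_1\phi^2(1)<\lambda_0\le1/k\},$$

where the optimal design of [12] is a $k\times b$ semibalanced array. For instance, $\Theta$ covers fixed block effects with $0<\sigma_{0\theta}^2\le\sigma_{0\varepsilon}^2/2$.

DEFINITION 2.1. A BIB design with concurrence $\ell$ is *trend-balanced of index* $\ell$ if:

(a) the scores received by each treatment sum to zero;

(b) for each pair of treatments, the products of their scores in their $\ell$ common blocks have the same sum, denoted by $-c$.

Let $\nu$ be the law of $xy$, where $(x,y)$ is a uniformly chosen pair of distinct scores, and let $\mathcal P$ be its support. The mean of $\nu$ is $-s/(k(k-1))$, so

$$c=\ell\eta^2(k+1)/12.\tag{2.2}$$

THEOREM 2.2. *Let $v>k\ge4$. A design is maximin universally optimal at every point of $\Theta$ if and only if it is trend-balanced.*

PROOF. The trace of (2.1) is

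$$bk-\sum_j\ \sum_{p,p':\,d(p,j)=d(p',j)}\{\lambda_0+\lambda_1\phi(p)\phi(p')\}-\frac{1-k\lambda_0}{bk}\mathbf r'\mathbf r-(1-\lambda_1)\mathbf g'\mathbf g.\tag{2.3}$$

In $\Theta$, every term in braces is positive and $\lambda_1<1$. So a binary equireplicate design with $\mathbf g=0$ maximizes the trace. If it is trend-balanced, then $NN'$ is c.s. So is $HH'$, which has constant off-diagonal entries and zero row sums. Hence the design is optimal.

Conversely, let $d$ be optimal throughout $\Theta$. By continuity it is optimal at $(1/k,0)$, where (2.1) equals $R-NN'/k-\mathbf{gg}'$. Its trace there is at least $b(k-1)-1/b>0$, as is seen by comparison with one binary block used alternately forward and backward. Complete symmetry then implies that every treatment occurs.

The coefficient of $-\lambda_0$ in (2.1) is $N(I-\mathbf{11}'/b)N'$. This matrix is c.s. with zero row sums. It is nonzero because, with $v>k$, the columns of $N$ cannot all be equal. Its rank is therefore $v-1$, so $b\ge v>k$.

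A repeated treatment in a block lowers the trace at $(1/k,0)$ by at least $2/k>1/b$. Hence $d$ is binary and $\mathbf g'\mathbf g\le1/b$. For $i\ne i'$, the numbers $(NN')_{ii'}/k+g_ig_{i'}$ are all equal, and $|g_ig_{i'}|<1/(2k)$. It follows that $d$ is a BIB design and that $g_ig_{i'}$ is constant.

This constant equals $-\mathbf g'\mathbf g/(v(v-1))$, since $\sum g_i=0$, and its cube is $(g_1g_2g_3)^2\ge0$. Thus $\mathbf g=0$. Now (2.1) shows that $HH'$ is c.s. □

All trend-balanced designs with given $v$ and $k$ have the same information per block, $C_d^L/b$. Semibalanced arrays are trend-balanced, with index a multiple of $k(k-1)/2$.

**3. Optimal designs with few blocks.** For a positive integer $\ell$, define $c$ by (2.2). A *pattern* is a tuple $(n_1,\dots,n_\ell)\in\mathcal P^\ell$ with sum $-c$. In a trend-balanced design, each pair of treatments yields a pattern, and the pooled entries of these patterns have law $\nu$.

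3.1. *A lower bound.*

DEFINITION 3.1. The index $\ell$ is *admissible* for $k$ if $\ell\ge3$, $c$ is an integer and, when $\ell=3$, both $k\not\equiv1\pmod3$ and $k\not\equiv3\pmod8$.

LEMMA 3.2. *If a trend-balanced design of index $\ell$ exists and $k\ge4$, then $\ell$ is admissible and $c(v-1)$ is even.*

PROOF. Clearly $c$ is an integer, and $\ell\neq1$ because $\nu$ is not a point mass. If $\ell=2$, then $\nu$ is symmetric about $-c/2$, so its extreme values $-K^2$ and $K(K-\eta)$ sum to $-c$. This forces $k=2$.

Let $\ell=3$ and $k\equiv3\pmod8$. Then $c$ is odd, so each pattern has an odd entry. But the odd integers have $\nu$-probability $(k+1)/(4k)<1/3$.

Next, write $\bar n\in\{0,1,2\}$ for the residue of $n$ modulo 3. By symmetry, the two nonzero residue classes contain the same number $m$ of scores. Thus

$$\nu(\bar n=1)=\frac{2m(m-1)}{k(k-1)},\qquad\nu(\bar n=2)=\frac{2m^2}{k(k-1)}.\tag{3.1}$$

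If $\ell=3$ and $k\equiv1\pmod 3$, then $k=3m+1$ and $c\equiv2\pmod3$. Each pattern therefore has $\sum\overline{-n_i}\ge2$. But the mean of $\overline{-n}$ is $(6m-4)/(9m+3)<2/3$.

Finally, sum condition (b) over the partners of one treatment. This shows that $c(v-1)$ is the sum of the squares of its scores, which is even by (a). □

3.2. *Patterns for large blocks.* One admissible case lies exactly on the boundary of what is possible. Call the case $\ell=3$, $3\mid k$ *critical*. Here $c\equiv1\pmod3$, so the residues of a pattern are $\{0,0,2\}$, $\{0,1,1\}$ or $\{1,2,2\}$. By (3.1), the mean of $\bar n$ is exactly $2/3$, so a design can never use the third type.

To treat all cases together, put

$$\omega(n)=(1,n,\bar n),\quad\omega_0=(3,-c,2)\quad\text{in the critical case},$$

and $\omega(n)=(1,n)$, $\omega_0=(\ell,-c)$ otherwise. Then $E_\nu\omega=\omega_0/\ell$. A pattern is *good* if $\sum\omega(n_i)=\omega_0$. Thus all patterns are good, except that in the critical case they must contain a multiple of 3. When adding patterns, we identify each with its vector of multiplicities in $\mathbb Z^{\mathcal P}$.

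The next two lemmas show that, for large $k$, there is no further obstruction from either inequalities or congruences. They are proved in Section 5.

LEMMA 3.3. *If $k$ is sufficiently large and $\ell\le9$ is admissible, then $\nu$ is a linear combination of all the good patterns with strictly positive rational coefficients.*

LEMMA 3.4. *If $k$ is sufficiently large and $\ell\le9$ is admissible, then every $\mu\in\mathbb Z^{\mathcal P}$ with $\sum_n\mu(n)\omega(n)=\omega_0$ is an integer combination of good patterns.*

3.3. *Existence.* We can now state the main result, which is also proved in Section 5.

THEOREM 3.5. *There is a constant $k_0$, and for each $k\ge k_0$ a number $v_0(k)$, such that the following holds for $k\ge k_0$ and $v\ge v_0(k)$. A design with $b$ blocks that is maximin universally optimal throughout $\Theta$ exists if and only if:*

(i) *$r=bk/v$ and $\ell=r(k-1)/(v-1)$ are integers;*

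(ii) *$\ell$ is admissible for $k$;*

(iii) *$c(v-1)$ is even, where $c$ is given by (2.2).*

*These conditions are necessary for all $v>k\ge4$.*

By Definition 3.1, the least admissible index is

$$\ell(k)=\begin{cases}3,&k\equiv0,2\pmod6\ \text{ or }\ k\equiv15,23\pmod{24},\\4,&k\equiv5,11,17\pmod{24},\\6,&\text{otherwise.}\end{cases}$$

COROLLARY 3.6. *For $v>k\ge4$, a design that is maximin universally optimal throughout $\Theta$ has*

$$b\ge\ell(k)\,\frac{v(v-1)}{k(k-1)}.$$

*The bound is attained if $k\ge k_0$, $v\ge v_0(k)$ and $v\equiv1\pmod{k(k-1)}$.*

REMARK 3.7. A semibalanced array has at least $v(v-1)/2$ blocks. For the parameters in the last sentence of the corollary, the designs of [12] can therefore be made smaller by a factor of at least $k(k-1)/12$, with no loss of information per block.

REMARK 3.8. If $b$ satisfies (i), then $6b$ satisfies (i)–(iii). So for every $k\ge k_0$ and $v\ge v_0(k)$, some design that is optimal throughout $\Theta$ has at most six times as many blocks as the smallest BIB design.

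**4. Small blocks and known variances.** For $k=4$, Corollary 3.6 gives $b\ge v(v-1)/2$, so a semibalanced array of that size cannot be improved.

Savings begin at $k=5$. Take $v=31$ and the ordered blocks

$$(9,0,29,1,11),\qquad(6,0,4,1,15),$$

whose units have scores $-2,-1,0,1,2$. Multiply both blocks by $1$, $5$ and $25$, and take all translates modulo 31. Each treatment occupies each position equally often, and Table 1 shows that every pair receives four products with sum $-2$. The design is thus trend-balanced with 186 blocks, which is the minimum by Corollary 3.6. A semibalanced array needs 465.

TABLE 1. *Patterns for $v=31$, $k=5$*

| Difference of the two treatments | From the first block | From the second block |
|---|---|---|
| $\pm1,\pm5,\pm6$ | $-1$ | $2,-2,-1$ |
| $\pm2,\pm10,\pm12$ | $-4,0,2$ | $0$ |
| $\pm3,\pm13,\pm15$ | $0,0$ | $-2,0$ |
| $\pm4,\pm7,\pm11$ | $0,-2$ | $0,0$ |
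| $\pm8,\pm9,\pm14$ | $2,-2$ | $-4,2$ |

Some restriction on $k$ is needed in Theorem 3.5. For $k=6$, the index 3 is admissible. However, the only pattern containing 15 is $(15,-25,3)$, up to order, and $\nu(15)=2\nu(-25)$. So index 3 is impossible. Our proof uses compactness and gives no value for $k_0$.

Knowing the variance parameters does not help, except possibly at special values. Suppose that a design attains the information per block of a trend-balanced design at a single point of $\Theta$. By (2.3) it is binary with $\mathbf g=0$, and it is equireplicate unless $\lambda_0=1/k$. Hence $\lambda_0NN'+\lambda_1HH'/s$ has constant off-diagonal entries. If $\lambda_0/\lambda_1$ is irrational, the same holds for $NN'$ and $HH'$ separately, so the design is trend-balanced.

**5. Proofs.** In Sections 5.1–5.3, $\ell\le9$ is admissible and $k$ is large. We write $e(\alpha)=e^{2\pi i\alpha}$, $\|\alpha\|$ for the distance from $\alpha$ to $\mathbb Z$, $\tau$ for the divisor function and $\varphi$ for Euler's function. The notation $A\ll B$ means $A=O(B)$, and $\varepsilon>0$ is arbitrarily small. Put $\Delta=3\eta$ in the critical case and $\Delta=\eta$ otherwise. Letters from the statistical model are now reused freely.

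5.1. *Two arithmetic estimates.* The first is a standard count on modular hyperbolas; compare Shparlinski [14].

LEMMA 5.1. *Let $X$ be large and let $h$ be an integer with $|h|\le3X^2$. Then $xy+qz=|h|$ has $\gg X^2$ integer solutions in which $x,y,q$ are odd and lie in $[X,1.05X]$, $3\mid q$, $x\ne y$ and $z\notin\{0,\pm q\}$.*

PROOF. If $h=0$, take $x=q$ and $z=-y$. So let $h>0$, and let $I$ be the set of odd integers in $[X,1.05X]$. For $q\in I$, the number of $(x,y)\in I^2$ with $\gcd(x,q)=1$ and $xy\equiv h\pmod q$ is

$$q^{-2}\sum_{a,a'\bmod q}I_aI_{a'}\,\mathrm{Kl}(a,a'h;q),\qquad I_a=\sum_{x\in I}e(-ax/q),$$

where $\mathrm{Kl}$ is the Kloosterman sum. We have $|I_a|\le\min(q,\|2a/q\|^{-1})$, and Weil's bound [8, Corollary 11.12] states that $|\mathrm{Kl}(a,a';q)|\le\tau(q)\gcd(a,a',q)^{1/2}q^{1/2}$. The count is therefore

$$|I|^2\varphi(q)/q^2+O\big(q^{1/2+\varepsilon}\gcd(h,q)^{1/2}\big).$$

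Sum over the multiples $q$ of 3 in $I$. The main terms total $\gg X^2$. The errors total $O(X^{3/2+\varepsilon})$, since $\sum_{q\le2X}\gcd(h,q)\le2X\tau(h)$. By the divisor bound, the conditions $x\ne y$ and $z\notin\{0,\pm q\}$ remove only $O(X^{1+\varepsilon})$ solutions. □

We apply this with $h=-c-n_1-n_4-\dots-n_\ell$, for given $n_1,n_4,\dots,n_\ell\in\mathcal P$. If $k$ is even, all products are odd and $c\equiv\ell\pmod2$, so $h$ is even and $z$ is odd. Provided that $1.05X\le K$ and $|z|\le K$, a solution therefore gives pairs of distinct scores $(x,\pm y)$ and $(q,\pm z)$, where the sign is that of $h$. Their products $n_2,n_3$ complete a good pattern.

In particular, take any $n_1\in\mathcal P$ and any $n_4,\dots,n_\ell\in\mathcal P$ with $0<|n_i|\le K^2/100$. Then $|h|\le1.1K^2$, and the choice $X=0.7K$ ensures $|z|\le K$. Hence, uniformly in $n_1$,

$$k^2\sum\nu(n_2)\cdots\nu(n_\ell)\gg1,\tag{5.1}$$

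where the sum is over nonzero $n_2,\dots,n_\ell$ for which $(n_1,\dots,n_\ell)$ is a good pattern.

For a function $g$ on $\mathcal P$, let $\|g\|_1$ and $\|g\|_2$ be its norms with respect to $\nu$, and put

$$\hat g(\alpha)=\sum_{n\ne0}g(n)\nu(n)e(\alpha n).$$

The proof of the second estimate follows Bourgain's method for restriction inequalities [1].

LEMMA 5.2. (i) *Fix $\delta>0$ and let $k$ be large. If $|u|\le1$ and $|\sum_{x,y\in S}u(x)u(y)e(\alpha xy)|\ge\delta k^2$, then $\|q\alpha\|\ll_\delta k^{-2}$ for some positive integer $q\ll_\delta1$.*

(ii) *For every $g$, we have $k^2\int_0^1|\hat g|^{5/2}\,d\alpha\ll\|g\|_2^{5/2}$.*

PROOF. Let $J(\alpha)$ count the integers $x\in[1,2k]$ with $\|\alpha x\|\le1/(8k)$. Suppose $x,x'$ are counted, and let $a,a'$ be the integers nearest to $\alpha x,\alpha x'$. Then $|ax'-a'x|\le1/2$, so $a/x=a'/x'$. All counted integers are thus multiples of the reduced denominator $q$ of one fraction. Considering the largest of them gives

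$$J(\alpha)\ge k/Q\quad\Longrightarrow\quad\|q\alpha\|\le Q/(8k^2)\ \text{ for some }1\le q\le2Q.\tag{5.2}$$

We also use the weight $w(y)=\{\sin(\pi y/8k)/(\pi y/8k)\}^2$. It is at least $1/2$ on $[-k,k]$, and $\sum_{y\in\mathbb Z}w(y)e(\gamma y)=8k(1-8k\|\gamma\|)_+$.

For (i), apply the Cauchy–Schwarz inequality in $y$ and insert $w$. The squared modulus of the sum is then $\ll k^3(1+J(\alpha))$, and (5.2) applies.

For (ii), assume $\|g\|_2=1$, so that $|\hat g|\le1$. It suffices to show that $E_\delta=\{\alpha:|\hat g(\alpha)|\ge\delta\}$ has measure $\ll k^{-2}\delta^{-9/4}$. For $\delta\le k^{-1/4}$, this follows from Parseval's identity and the divisor bound

$$\nu(n)\ll k^{\varepsilon-2}\qquad(n\ne0).\tag{5.3}$$

Let $\delta>k^{-1/4}$, and let $\alpha_1,\dots,\alpha_R\in E_\delta$ be $k^{-2}$-separated modulo 1, with $R\le k$. For suitable complex numbers $\epsilon_i$ of modulus 1, the Cauchy–Schwarz inequality gives

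$$\delta^2R^2\ll k^{-2}\sum_{x=1}^k\sum_{y\in\mathbb Z}w(y)\Big|\sum_i\epsilon_ie(\alpha_ixy)\Big|^2\ll k^{-1}\sum_{i,i'}J(\alpha_i-\alpha_{i'})\ll R+\sum_Q\frac{Z(Q)}Q.$$

Here $Q$ runs over the powers of 2 in $[1,2R]$, and $Z(Q)$ counts the pairs with $J(\alpha_i-\alpha_{i'})\ge k/Q$.

Put $\Psi(n)=|\sum_ie(\alpha_in)|^2$, and let $\tau_Q(n)$ count the positive divisors of $n$ up to $2Q$. By (5.2) and the nonnegativity of the Fejér kernel of order $\lfloor k^2/Q\rfloor$,

$$\frac{Z(Q)}Q\ll k^{-2}\sum_{q\le2Q}\ \sum_{|y|\le k^2/Q}\Psi(qy)\le\frac{2QR^2}{k^2}+k^{-2}\sum_{0<|n|\le2k^2}\tau_Q(n)\Psi(n).$$

The first term is $O(R)$. For the second, $\Psi\le R^2$, and the dual large sieve inequality [8, Chapter 7] gives $\sum_{|n|\le2k^2}\Psi(n)\ll k^2R$. Also, for a fixed positive integer $j$,

$$\sum_{0<|n|\le2k^2}\tau_Q(n)^j\le4k^2\sum_{m\le(2Q)^j}\frac{\tau(m)^j}m\ll_jk^2Q.$$

Hölder's inequality now gives $Z(Q)/Q\ll_jR^{1+2/j}$. Taking $j$ large, we obtain $\delta^2R^2\ll R^{10/9}$, that is, $R\ll\delta^{-9/4}$. This rules out $R=k$, so the bound holds for every $k^{-2}$-separated subset of $E_\delta$. The estimate for the measure follows. □

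Let $\pi$ be the measure that gives mass $k^2\prod\nu(n_i)$ to each pattern with no zero entry. Define

$$T(g_1,\dots,g_\ell)=\int\prod_ig_i(n_i)\,d\pi=k^2\int_0^1e(c\alpha)\prod_i\hat g_i(\alpha)\,d\alpha.\tag{5.4}$$

If $|g|\le1$, then $|\hat g|\le\|g\|_1$ and Lemma 5.2(ii) give $k^2\int|\hat g|^3\ll\|g\|_1^{7/4}$. Therefore, when all $|g_i|\le1$,

$$|T(g_1,\dots,g_\ell)|\ll(\|g_1\|_1\|g_2\|_1)^{7/12}.\tag{5.5}$$

It will be important that this exponent exceeds $1/2$.

5.2. *A limiting problem.* In this subsection $p$ denotes a prime, $\mathbb Z_p$ the $p$-adic integers, and $\widehat{\mathbb Z}=\prod_p\mathbb Z_p$. Let $k\to\infty$ along a sequence on which $\ell$ and $k\bmod6$ are constant and $c$ converges to some $c_*\in\widehat{\mathbb Z}$.

Identify $n\in\mathcal P$ with the point $(t,z)=(n/K^2,n)$ of the compact space $G=[-1,1]\times\widehat{\mathbb Z}$. By equidistribution of the scores, $\nu$ converges weakly to a product measure $\nu_*=\nu_0\otimes\bigotimes_p\nu_p$, with the following factors.

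- The real factor $\nu_0$ has density $D_0(t)=\frac12\log(1/|t|)$.
- The factor $\nu_p$ is the law of a uniform element of $p^J\mathbb Z_p$, where $\Pr(J=j)=(1-1/p)p^{-j}$ for $j\ge0$. Its density is $D_p(z)=(1-1/p)(1+\operatorname{ord}_pz)$.
- As an exception, $\nu_2$ is uniform on the odd elements when $k$ is even. Its density is again denoted by $D_2$.

Let

$$L_0=\Big\{t\in[-1,1]^\ell:\sum t_i=0\Big\},\qquad L_p=\Big\{z\in\mathbb Z_p^\ell:\sum z_i=-c_*\Big\},$$

with Lebesgue measure and Haar probability measure, respectively, in the first $\ell-1$ coordinates. Let $\pi_0$ and $\pi_p$ have densities $\prod D_0(t_i)$ and $\prod D_p(z_i)$ on these sets. Finally, let $V_*$ be the space spanned by the function $t$ and, in the critical case, $\bar z-2/3$.

LEMMA 5.3. *The product $\pi_*=4\eta^{-2}\pi_0\otimes\bigotimes_p\pi_p$ is a finite measure on $G^\ell$. There is a probability measure $\rho$, absolutely continuous with respect to $\pi_*$, such that:*

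(i) *all $\ell$ marginals of $\rho$ equal $\nu_*$;*

(ii) *in the critical case, some $z_i$ is divisible by 3, $\rho$-almost surely;*

(iii) *if $F\in L^1(\nu_*)$ and $\sum_iF(t_i,z_i)=0$ $\rho$-almost surely, then $F\in V_*$.*

PROOF. We construct $\rho=\rho_0\otimes\bigotimes_p\rho_p$ one factor at a time.

*The real factor.* We use a scale mixture, in the spirit of [13]. Let $U$ be uniform on $L_0$. On $[-1,1]$, the density of $U_1$ is proportional to the density $\gamma$ of a sum of $\ell-1$ independent uniform variables on $[-1,1]$. The inequality $\gamma(u)\le\gamma(u-1)+\gamma(u+1)$ holds for two summands and is preserved by convolution. Hence $\gamma(0)\le2\gamma(1)$.

Let $M(s)$ be the density of $|U_1|$ at $\exp(-s)$. Then $M'$ is bounded and nonnegative, and $\int_0^\infty M'\le M(0)$. The Volterra equation

$$M(0)a(s)+\int_0^sM'(s-u)a(u)\,du=1$$

has a continuous solution, given by Picard iteration from $a=0$. The iteration preserves the bounds $0\le a\le1/M(0)$, so $a\ge0$. Integrating the equation gives $\int_0^sM(s-u)a(u)\,du=s$.

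This identity says that $a(\log(1/r))$ is a probability density on $(0,1)$, and that $R|U_1|$ has density $\log(1/t)$ when $R$ has this density and is independent of $U$. Let $\rho_0$ be the law of $RU$. Its marginals are $\nu_0$. Since $a(0)>0$, it is equivalent to Lebesgue measure on $L_0$.

*Primes $p\le\ell$.* If $p=2$ and $k$ is even, let $\rho_2$ be uniform on the tuples of odd elements in $L_2$. Otherwise, put $j_0=1$ if $p\mid c_*$ and $j_0=0$ if not, and let $\theta=\Pr(J>j_0)=p^{-j_0-1}$.

Admissibility makes $c$ even when $k$ is odd and $\ell\le4$. It also makes $c$ divisible by 3 when $\ell=3$ and the case is not critical. It follows that $\theta\le(\ell-2)/\ell$, with equality only for $p=3$ in the critical case.

With probability $\theta\ell/(\ell-2)$, let $A$ be a uniformly chosen $(\ell-2)$-subset of $\{1,\dots,\ell\}$. Otherwise let $A$ be empty. For $i\in A$, draw $z_i$ independently from the mixture $\nu_p$ conditioned on $J>j_0$. Then draw one value of $J$ conditioned on $J\le j_0$, and choose the remaining coordinates uniformly in $p^J\mathbb Z_p$, subject to $\sum z_i=-c_*$.

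At least two coordinates remain, and their required sum lies in $p^J\mathbb Z_p$. So each is uniform in $p^J\mathbb Z_p$. As $\Pr(i\in A)=\theta$, the resulting law $\rho_p$ has marginals $\nu_p$. If $\theta<(\ell-2)/\ell$, it is equivalent to Haar measure on $L_p$. In the remaining case, it is equivalent to Haar measure on the tuples that contain a multiple of 3.

*Primes $p>\ell$.* Put $u=D_p-1$. Then $u\ge-1/p$, $\int u=0$, $\int|u|\le2/p$ and $\int u^2=1/p$. Let $\rho_p$ have the positive density $1+\sum_iu(z_i)$ on $L_p$. Any $\ell-1$ coordinates are independent under Haar measure, so the marginals of $\rho_p$ are $\nu_p$.

The densities of $\pi_p$ and $\rho_p$ differ by the products $\prod_{i\in A}u(z_i)$ with $|A|\ge2$. Each has $L^1$ norm $O(p^{-2})$. For $|A|<\ell$ this follows from independence, and for $|A|=\ell$ we first use $2|u(z_1)u(z_2)|\le u(z_1)^2+u(z_2)^2$.

Thus $\pi_p-\rho_p$ has total variation $O(p^{-2})$. Consequently $\pi_*$ is finite, and $\rho$ is the limit in total variation of $\rho_0\otimes\bigotimes_{p\le P}\rho_p\otimes\bigotimes_{p>P}\pi_p$. Each of these measures is absolutely continuous with respect to $\pi_*$, and hence so is $\rho$. Properties (i) and (ii) hold by construction.

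*Property* (iii). Since $\rho$ is a product, the conditional expectation of $F$ given $t$ and the components at primes $p\le P$ satisfies the same identity. By martingale convergence, we may assume that $F$ depends only on these components, with $P\ge\ell$. It is then locally integrable for Lebesgue–Haar measure, where $|t|<1$ and $z$ is restricted to odd elements if $k$ is even.

Fix $|s|<1/2$ and a multiple $u$ of $\Delta$. Add $(s,u)$ to the first point of a tuple and subtract it from the second. By the equivalences established above,

$$F(t_1+s,z_1+u)-F(t_1,z_1)=F(t_2,z_2)-F(t_2-s,z_2-u)$$

for almost all arguments in the domain with $|t_1+t_2|<1$ and $3\mid z_2$. Taking $t_2$ near zero shows that the left side is almost everywhere constant.

For $s=0$, integration over $z_1$ shows that the constant is zero, so $F$ depends only on $t$ and $z\bmod\Delta$. The case $u=0$ shows that the distributional derivative $\partial F/\partial t$ is constant. Hence $F=\alpha t+B$, where $B$ is constant or, in the critical case, a function of $\bar z$. The identity now gives $B=0$, or $2B(0)+B(2)=B(0)+2B(1)=0$, respectively. In both cases $F\in V_*$. □

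LEMMA 5.4. *The measures $\pi$ converge weakly to $\pi_*$. Moreover, let $g_1,g_2$ be uniformly bounded functions on $\mathcal P$, depending on $k$, such that $g_i\nu\to g_i^*\nu_*$ weakly. Let $g_i=g_i^*$ be fixed continuous functions on $G$ for $i\ge3$. Then*

$$T(g_1,\dots,g_\ell)\longrightarrow\int\prod_ig_i^*(t_i,z_i)\,d\pi_*.$$

PROOF. Let $\mathfrak M_Q$ consist of the points $a/q+\beta/K^2$ modulo 1, with $q\le Q$ and $|\beta|\le Q$. For continuous $\psi$,

$$\lim_{Q\to\infty}\ \limsup_k\ \sup_{\alpha\notin\mathfrak M_Q}|\hat\psi(\alpha)|=0.$$

Indeed, this follows from Lemma 5.2(i) for $\psi=t^je(az/q)$, and these functions span a dense subspace of $C(G)$.

By Hölder's inequality and Lemma 5.2(ii), the complement of $\mathfrak M_Q$ contributes $\ll\sup_{\alpha\notin\mathfrak M_Q}|\hat g_3|^{1/2}$ to (5.4). On $\mathfrak M_Q$, we have the bounded convergence

$$\hat g_i(a/q+\beta/K^2)\longrightarrow\tilde g_i(\beta,a/q):=\int g_i^*(t,z)\,e(\beta t+az/q)\,d\nu_*.$$

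Therefore

$$\lim_kT=\frac4{\eta^2}\lim_{Q\to\infty}\sum_{q\le Q}\ \sum_{\substack{a\bmod q\\ \gcd(a,q)=1}}e(ac_*/q)\int_{-Q}^Q\prod_i\tilde g_i(\beta,a/q)\,d\beta.\tag{5.6}$$

Suppose first that every $g_i$ is a character $e(\beta_it+a_iz/q_i)$. The Fourier transform of $\nu_*$ at $(\beta,a/q)$ is $O(q^{-1}(1+|\beta|)^{-1})$. As $\ell\ge3$, (5.6) converges absolutely and splits into a real factor and one factor for each prime. Fourier inversion identifies these factors with the integrals against $\pi_0$ and $\pi_p$. Since the total masses are bounded by (5.5), it follows that $\pi\to\pi_*$ weakly.

In general, approximate $g_1^*,g_2^*$ in $L^1(\nu_*)$ by uniformly bounded continuous functions $\psi_1,\psi_2$. Hölder's inequality and Lemma 5.2(ii), applied on $\mathfrak M_Q$, show that replacing $g_i$ by $\psi_i$ changes (5.6) by

$$\ll\sup|\tilde g_i-\tilde\psi_i|^{1/2}\le\|g_i^*-\psi_i\|_{L^1(\nu_*)}^{1/2}.$$

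The change in the integral against $\pi_*$ also tends to zero. Indeed, letting $k\to\infty$ in (5.5) for continuous functions shows that the marginals of $\pi_*$ are absolutely continuous with respect to $\nu_*$. □

5.3. *Proofs of the two lemmas on patterns.*

PROOF OF LEMMA 3.3. Suppose the lemma fails for infinitely many $k$, and pass to a sequence as in Section 5.2. The linear system in the lemma is rational, so it has no strictly positive real solution either. By Stiemke's theorem of the alternative, there is a function $f:\mathcal P\to\mathbb R$ such that

$$\sum_if(n_i)\ge0\ \text{ for all good patterns},\qquad E_\nu f\le0,\tag{5.7}$$

with at least one inequality strict.

Let $V$ be the span of the coordinates of $\omega(n)-\omega_0/\ell$. Its members satisfy (5.7) with equality throughout, so $f\notin V$. After subtracting a member of $V$ and rescaling, we may assume that $f$ is orthogonal to $V$ in $L^2(\nu)$ and that $\|f\|_1=1$.

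*Step 1: the negative parts $f^-$ are uniformly integrable.* For $L>0$, put $B=\{n\ne0:f(n)<-\ell L\}$ and $B'=\{n:f(n)>L\}$. Then $\nu(B')\le1/L$. A good pattern with first entry in $B$ must have another entry in $B'$. By (5.1) and (5.5),

$$\nu(B)\ll T(1_B,1_{B'},1,\dots,1)\ll(\nu(B)/L)^{7/12}.$$

Thus $\nu(B)\ll L^{-7/5}$, which is an integrable tail.

If $0\in\mathcal P$, average (5.7) over the patterns in (5.1) with $n_1=0$. By (5.3) and $\|f\|_1=1$, this gives $f^-(0)\ll k^\varepsilon$. Since $\nu(0)\le2/k$, the contribution of $n=0$ tends to zero.

*Step 2: passing to the limit.* Along a subsequence, the law of $(n,f(n))$ under $\nu$ converges to the law of a pair $(W,Y)\in G\times\mathbb R$, where $W$ has law $\nu_*$. Step 1 and Fatou's lemma give

$$EY^+\le\liminf E_\nu f^+\le\limsup E_\nu f^+\le\lim E_\nu f^-=EY^-.\tag{5.8}$$

By (5.5), the images of $\pi$ under the map $(n_i)\mapsto(n_i,f(n_i))$ are tight. Along a further subsequence they converge to a measure on $(G\times\mathbb R)^\ell$, with coordinates $(W_i,Y_i)$. Under this measure, $\mathbf W=(W_1,\dots,W_\ell)$ has marginal $\pi_*$.

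Apply Lemma 5.4, taking each of $g_1,g_2$ to be a continuous function on $G$ times a bounded continuous function of $f$. By symmetry, it shows the following: given $\mathbf W$, the $Y_i$ are pairwise independent, and $Y_i$ has the conditional law of $Y$ given $W=W_i$.

Now multiply the limit measure by $(d\rho/d\pi_*)(\mathbf W)$. This gives a probability measure with the same conditional laws, under which $\mathbf W$ has law $\rho$. By Lemma 5.3(i), each $(W_i,Y_i)$ is distributed as $(W,Y)$. By (5.7), $\sum Y_i\ge0$ almost surely. In the critical case, this last assertion uses Lemma 5.3(ii) and the fact that the set of tuples containing a multiple of 3 is both open and closed.

*Step 3: the contradiction.* By (5.8), $EY\le0$. Hence $\sum Y_i=0$ almost surely, and equality holds throughout (5.8). It follows that $E|Y|=1$ and that the functions $f$ are uniformly integrable. Orthogonality therefore passes to the limit: $E[Y\psi(W)]=0$ for all $\psi\in V_*$.

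Put $F(W)=E(Y\mid W)$. Conditioning $\sum Y_i=0$ on $\mathbf W$ gives $\sum F(W_i)=0$. So $F\in V_*$ by Lemma 5.3(iii), and orthogonality gives $F=0$. Conditioning instead on $(\mathbf W,Y_1)$, and using pairwise independence, gives

$$Y_1=-\sum_{i\ge2}F(W_i)=0.$$

This contradicts $E|Y|=1$. □

PROOF OF LEMMA 3.4. Let $\mathcal L$ be the lattice generated by the good patterns. Put $n_0=-c/\ell$, which lies between $-0.34K$ and $-0.16K$. Note that every score other than 1 belongs to $\mathcal P$.

We first claim that there is a constant $C$ with the following property: if $n\in\mathcal P$ and $D=|n-n_0|>C$, then $n$ lies in a good pattern whose other entries are all closer to $n_0$. Choose scores $n_4,\dots,n_\ell$ within 1 of $n_0$, and put $h=-c-n-n_4-\dots-n_\ell$. Then

$$h/2-n_0=(n_0-n)/2+O(1).$$

If $|h|\le K$, write $h=n_2+n_3$, where $n_2,n_3\in S\setminus\{1\}$ are within $O(1)$ of $h/2$ and $3\mid n_3$.

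If $|h|>K$, then $|h|\le D+0.7K$, so $|h|\le4D$. Also $|h|\le1.1K^2$. Apply Lemma 5.1 with $X=(|h|/2)^{1/2}$, for which $1.05X\le K$ and $0<z\le X$. It gives $n_2,n_3$ within $0.06|h|\le D/4$ of $h/2$.

In both cases, $|n_i-n_0|\le3D/4+O(1)$ for $i\ge2$. This proves the claim.

Repeated use of the claim reduces $\mu$, modulo $\mathcal L$, to a vector supported on $I=\{n\in S:|n-n_0|\le C\}$. We may take $C$ so large that $I$ contains good patterns, of both residue types in the critical case. Subtracting a multiple of one of them, we arrange that $\sum\mu(n)\omega(n)=0$.

In the critical case, the masses of $\mu$ on the three classes modulo 3 now form a multiple of $(1,-2,1)$. This is the difference of the two residue types, $(2,0,1)$ and $(1,2,0)$. So in every case we may further assume that $\mu$ has mass zero on each class modulo $\Delta$.

Then $\mu$ is an integer combination of the vectors $\mathbf e_{a+\Delta}-\mathbf e_a$ with $a\in I$, where $\mathbf e_a$ is a unit vector. The coefficients sum to zero because $\sum n\mu(n)=0$. Fix a multiple $a'$ of 3 in $I$. The pairs $(a+\Delta,a')$ and $(a,a'+\Delta)$ can be completed to good patterns by the same scores near $n_0$. Hence all the vectors $\mathbf e_{a+\Delta}-\mathbf e_a$ are congruent modulo $\mathcal L$, and $\mu\in\mathcal L$. □

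5.4. *Proof of Theorem 3.5.* Necessity follows from Theorem 2.2 and Lemma 3.2. For sufficiency, fix a large $k$.

The index $\ell_1=12k(k-1)$ satisfies the conditions for every $v$. If $\ell>\ell_1+3$ satisfies them, then so does $\ell-\ell_1$. Indices add under unions of designs, so only finitely many indices need be treated. We may therefore fix an admissible $\ell$ and allow the threshold for $v$ to depend on it.

There is a multiple $m$ of $k(k-1)$ with the following property.

($*$) *The vector $m\ell\nu$ is a sum of $m$ patterns. If $\mu\in\mathbb Z^{\mathcal P}$ and $\sum\mu(n)\omega(n)=\omega_0$, then $\mu+t\ell\nu$ is a sum of $t+1$ patterns for all large multiples $t$ of $m$.*

For $\ell\le9$, this follows from Lemmas 3.3 and 3.4, since the positive coefficients from the first eventually outweigh any negative ones from the second. For $\ell\ge10$, both 6 and $\ell-6$ are admissible and not critical. Write $\mu$ as a pattern of length 6 plus a remainder, apply induction to the two parts, and concatenate the resulting patterns.

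The four steps below follow Wilson's plan [17, 18].

*Step 1: prime powers.* We use the following result of [16]. Let $P\equiv1\pmod m$ be a prime power that is large in terms of $m$ and $k$, and let $U$ be the subgroup of index $m$ in $\mathbb F_P^\times$. Then one can choose $a_1,\dots,a_k\in\mathbb F_P$ so that the differences $a_{p'}-a_p$, $p<p'$, lie in arbitrarily prescribed cosets of $U$.

Let $P\equiv1\pmod{2m}$, so that $-1\in U$. By ($*$), the pairs of positions in $m\ell/\binom k2$ blocks can be divided into $m$ groups whose products form patterns. Assign a different coset to each group, and choose base blocks with differences in the assigned cosets. Multiply these blocks by representatives of $U/\{\pm1\}$ and take all translates.

Each pair of treatments receives the pattern assigned to the coset of its difference, and each treatment occupies each position equally often. So a trend-balanced design of index $\ell$ exists on $P$ treatments.

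Fix one such $P_0$ and put $M=P_0(P_0-1)$. For our fixed $\ell$, the conditions of the theorem depend only on $v$ modulo $M$. Let $u\ge k+2$ be a number of treatments that satisfies them, with corresponding values $r$ and $b$.

*Step 2: a signed design.* We find an integer combination of binary blocks on $u$ treatments in which every treatment has total score zero and the products of every pair have total $\omega$-value $\omega_0$.

For a score $x$, put $\sigma(x)=(x,\sum_{y\in S\setminus\{x\}}\omega(xy))$. Explicitly, $\sigma(x)=(x,k-1,-x^2)$, with the further coordinate $(k-1)1_{3\nmid x}$ in the critical case. We claim that $\sigma_0=(0,(u-1)\omega_0)$ equals $\sum m_x\sigma(x)$ for some integers $m_x$. The first three coordinates require

$$\sum m_xx=0,\qquad\sum m_x=r,\qquad\sum m_xx^2=c(u-1).$$

For odd $k$, take $m_{\pm1}=c(u-1)/2$ and $m_0=r-c(u-1)$. For even $k$, the identity $3c(u-1)=r(k^2-1)$ and condition (iii) show that $r$ is even and that $j=(c(u-1)-r)/8$ is an integer. Take $(m_{-1},m_1,m_3)=(r/2+j,\ r/2-2j,\ j)$.

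In the critical case, we also need $\sum_{3\nmid x}m_x=2(u-1)/(k-1)$. The right side is an integer, and both sides are congruent to $u-1$ modulo 3. Adding $(1,-3,3,-1)$ on four consecutive scores, the second of which is divisible by 3, raises the left side by 3 and preserves the other equations. A suitable multiple of this change proves the claim.

Start with any $b$ binary blocks, and give each treatment the sum of $\sigma(x)$ over its occurrences. These totals add up to $u\sigma_0$, because $E_\nu\omega=\omega_0/\ell$. The difference of two blocks that differ only in the position with score $x$ transfers $\sigma(x)$ from one treatment to another. By the claim, such transfers can make $u-1$ of the totals equal to $\sigma_0$. The last is then $\sigma_0$ as well.

Let $\Gamma$ be the lattice generated by the vectors $\omega(n)$; it contains $\omega_0$. The deviations of the pair totals from $\omega_0$ now form a $\Gamma$-valued weighting of the complete graph, with sum zero at every vertex. Integer weightings with this property are integer combinations of 4-cycles with alternating signs [7]. Applying this in a basis of $\Gamma$, we need only realize each alternating 4-cycle with weight $\omega(xy)$.

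To do so, fill the positions with scores $x,y$ by $(i,j)$, $(i',j)$, $(i,j')$ and $(i',j')$, keeping $k-2$ other treatments fixed in the remaining positions. Take these four blocks with signs $+,-,-,+$. No treatment total and no other pair total changes. This completes the signed design.

*Step 3: removing the signs.* The design consisting of all ordered $k$-tuples of distinct treatments gives every pair the vector of products $C\nu$, for some integer $C$. By Dirichlet's theorem, choose a large multiple $t$ of $CM$ for which $P=t+1$ is prime. Add $t\ell/C$ copies of this complete design to the signed design. All multiplicities become nonnegative, and by ($*$) the products of every pair split into $P$ patterns. Label these patterns by the elements of $\mathbb F_P$. Each occurrence of a pair in a block now carries a label.

Let $\mathbb F$ be a large finite extension of $\mathbb F_P$, with trace map $\operatorname{Tr}$. Choose distinct $\theta_1,\dots,\theta_u\in\mathbb F$ such that, for each $i$, the elements $(\theta_i-\theta_{i'})^{-1}$, $i'\ne i$, are linearly independent over $\mathbb F_P$. This is possible because it only requires avoiding the zeros of a fixed finite set of nonzero polynomials. By the nondegeneracy of the trace form, the map

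$$(z_1,\dots,z_u)\longmapsto\Big(\operatorname{Tr}\frac{z_i-z_{i'}}{\theta_i-\theta_{i'}}\Big)_{i<i'}$$

from $\mathbb F^u$ to $\mathbb F_P^{\binom u2}$ is onto. For each block $B$, choose $z^B$ so that these traces are the labels of the pairs in $B$.

For every $\xi\in\mathbb F$ and $\zeta\in\ker\operatorname{Tr}$, form a new block by replacing each treatment $i$ of $B$ with $(i,\xi+\theta_i\zeta+z_i^B)$. For distinct $i,i'\in B$, the treatments $(i,a)$ and $(i',a')$ meet in exactly one of these blocks if $\operatorname{Tr}\{(a-a')/(\theta_i-\theta_{i'})\}$ is the label of $\{i,i'\}$ in $B$, and in none otherwise.

Each such pair therefore receives exactly one pattern, and all total scores remain zero. Place a design from Step 1 on each set $\{i\}\times\mathbb F$. The result is a trend-balanced design of index $\ell$ on $u'=u|\mathbb F|$ treatments, and $u'\equiv u\pmod M$.

*Step 4: all large $v$.* By Wilson's theorem [17], a pairwise balanced design of index 1 with block sizes in $\{P_0,u'\}$ exists on all sufficiently large numbers $v$ of points such that

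$$\gcd(P_0-1,u'-1)\mid v-1,\qquad\gcd\big(P_0(P_0-1),u'(u'-1)\big)\mid v(v-1).$$

Both conditions hold when $v\equiv u'\pmod M$. Placing a trend-balanced design of index $\ell$ on each block gives one on all $v$ points.

There are finitely many residue classes modulo $M$, so every sufficiently large $v$ that satisfies the conditions is covered. By Theorem 2.2, these designs are maximin universally optimal throughout $\Theta$. □

## REFERENCES

[1] BOURGAIN, J. (1989). On Λ(p)-subsets of squares. *Israel J. Math.* **67** 291–311.

[2] BOWDITCH, F. C. and DUKES, P. J. (2020). Local balance in graph decompositions. arXiv:2002.08895.

[3] BRADLEY, R. A. and YEH, C.-M. (1980). Trend-free block designs: Theory. *Ann. Statist.* **8** 883–893.

[4] CHAI, F.-S. and MAJUMDAR, D. (1993). On the Yeh–Bradley conjecture on linear trend-free block designs. *Ann. Statist.* **21** 2087–2097.

[5] DEL VALLE, C. and DUKES, P. J. (2023). Balancing permuted copies of multigraphs and integer matrices. *J. Combin. Theory Ser. A* **198**.

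[6] FORD, K. (2008). The distribution of integers with a divisor in a given interval. *Ann. of Math.* **168** 367–433.

[7] GRAVER, J. E. and JURKAT, W. B. (1973). The module structure of integral designs. *J. Combin. Theory Ser. A* **15** 75–90.

[8] IWANIEC, H. and KOWALSKI, E. (2004). *Analytic Number Theory.* Amer. Math. Soc., Providence, RI.

[9] JACROUX, M., MAJUMDAR, D. and SHAH, K. R. (1995). Efficient block designs in the presence of trends. *Statist. Sinica* **5** 605–615.

[10] JACROUX, M., MAJUMDAR, D. and SHAH, K. R. (1997). On the determination and construction of optimal block designs in the presence of linear trends. *J. Amer. Statist. Assoc.* **92** 375–382.

[11] MAJUMDAR, D. and MARTIN, R. J. (2004). Efficient designs based on orthogonal arrays of type I and type II for experiments using units ordered over time or space. *Stat. Methodol.* **1** 19–35.

[12] MAJUMDAR, D. and STUFKEN, J. (2008). Optimal designs for mixed models in experiments based on ordered units. *Ann. Statist.* **36** 1090–1107.

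[13] RÜSCHENDORF, L. and UCKELMANN, L. (2002). Variance minimization and random variables with constant sum. In *Distributions with Given Marginals and Statistical Modelling* 211–222. Kluwer, Dordrecht.

[14] SHPARLINSKI, I. E. (2012). Modular hyperbolas. *Jpn. J. Math.* **7** 235–294.

[15] WANG, B. and WANG, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities. *J. Multivariate Anal.* **102** 1344–1360.

[16] WILSON, R. M. (1972). Cyclotomy and difference families in elementary abelian groups. *J. Number Theory* **4** 17–47.

[17] WILSON, R. M. (1975). An existence theory for pairwise balanced designs, III: Proof of the existence conjectures. *J. Combin. Theory Ser. A* **18** 71–79.

[18] WILSON, R. M. (1976). Decompositions of complete graphs into subgraphs isomorphic to a given graph. *Congr. Numer.* **15** 647–659.
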